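# Number statistics of trapped Fermi gases in dimension $d\ge2$: hydrodynamic large deviations under a vanishing random perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large deviations of the density, and of the number $N_\Omega$ of particles in a macroscopic region, for $N$ trapped spin-$\frac12$ fermions in dimension $d\ge2$. We find $\mathcal P(N_\Omega)\approx\exp[-N^{1+1/d}\psi(N_\Omega/N)]$, where $\psi$ is a minimal action of Euler hydrodynamics in imaginary time with the exact equation of state. The gas lives in a periodic box, the potentials are Gevrey smooth, and the equilibrium profile is assumed unique. The pair interaction has finite range and is superstable or zero; no weak coupling or absence of a sign problem is required. The temperature is polynomially small in $N$, and the ground state is covered when the gap is at least an inverse power of $N$. The upper bound holds for the Hamiltonian itself. The matching lower bound holds almost surely after adding a random short-range one- and two-body operator, including spin flips, whose norm is smaller than every power of $N$. Some perturbation is necessary in this generality, since the unperturbed ideal gas obeys a different law. Where the equation of state is smooth and the compressibility is finite, $\psi$ has a universal logarithmic singularity at its minimum, whose coefficient we compute.

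## I. Introduction

Quantum gas microscopes now record the positions of the individual atoms of a continuous Fermi gas [1]. Each image is a sample of the many-body probability density. The simplest quantity to extract from it is the number $N_\Omega$ of atoms in a region $\Omega$.

For ideal fermions in a one-dimensional harmonic trap, the ground state positions are distributed as the eigenvalues of a Gaussian unitary matrix, whose large deviations are those of a Coulomb gas [3]. Marino, Majumdar, Schehr and Vivo [2] used this to find, for a symmetric interval in the bulk,
$$\mathcal P(N_\Omega=kN)\approx e^{-N^2\psi(k)},\qquad \psi(\bar k+\delta)\simeq\frac{\pi^2\delta^2}{2\ln(1/|\delta|)},\tag{1}$$
where $\bar k$ is the mean fraction. They met the same singularity in two other ensembles, and pointed to higher dimensions as a next step. Real gases also interact, and their traps are not exactly harmonic. What replaces Eq. (1) when there is no random matrix?

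Exact methods reach a few further cases. They give counting statistics for ideal fermions and for Calogero–Sutherland models [4], and the probability of a spherical hole in the ideal gas [5]. Pluripotential theory covers determinantal processes built from polynomials [6].

For general fluids, Abanov [7] proposed that a macroscopic fluctuation is an instanton of Euler hydrodynamics in imaginary time. This proposal is the starting point of many calculations in one dimension [8], and of a recent study of rare charge fluctuations in lattice models [9]. For XXZ models, bounds of the predicted order were proved in [10]. We know of no derivation of the instanton formula for a Fermi gas with a sign problem. The obstacle is real: in $d\ge2$ the histories that make up an instanton carry permutation signs, and they can cancel at leading exponential order. We show that in the ideal gas they do.

This paper has two aims. The first is to prove that such cancellations are unstable. After a super-polynomially small random perturbation, a local version of the two-body random ensemble [11], the hydrodynamic formula is exact. This holds for every gas in the class of Sec. II, including strongly repulsive ones. The second is to deduce the number statistics and the general form of the singularity in Eq. (1).

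Several ideas come from other fields. The upper bounds are weighted estimates in the manner of Agmon and Davies [12]. Over short distances, we exclude cancellations by combining Galilean invariance with logarithmic convexity [13]. We join the short pieces through one term of very high order in the perturbation, built like Feynman's clock and the perturbative gadgets of quantum complexity [14]. The passage from one good perturbation to almost all of them follows the regularization of non-normal operators by noise [15]. The sensitivity of tunnelling to tiny perturbations is familiar from double wells [16].

Section II states the results, and Sec. III proves the upper bound. Sections IV and V prove the lower bound. Section VI treats the number statistics and the ideal gas, and Sec. VII concludes. The Appendix contains the thermodynamic estimates.

## II. Setting and summary of results

Let $d\ge2$, $\mathbb T=(\mathbb R/\mathbb Z)^d$ and $L=N^{1/d}$. We consider $N$ spin-$\frac12$ fermions on the torus $L\mathbb T$, with all spin populations allowed, and
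$$H=\sum_{i=1}^N\Big[-\tfrac12\Delta_i+V(x_i/L)\Big]+\sum_{i<j}u_{\sigma_i\sigma_j}(x_i-x_j).\tag{2}$$
Its lowest eigenvalue is $E_0$. A configuration $Z=(x_i,\sigma_i)_{i\le N}$ has empirical density $\mu_Z=N^{-1}\sum_i\delta_{x_i/L}$. We make three assumptions.

**(A1)** The functions $V$ and $u_{\sigma\sigma'}=u_{\sigma'\sigma}$ are real, and $u$ is even with compact support. Their Fourier transforms are $O(e^{-|k|^\gamma})$ for some $\gamma>0$.

**(A2)** Either $u=0$, or $u$ is superstable [17]. The latter means that any $m$ particles have interaction energy at least $c\sum_Bn_B^2-Cm$, where $n_B$ are the occupation numbers of unit cubes.

Every spin-independent $u\ge0$ with $u(0)>0$ is superstable, as are many potentials with attractive parts. Let $e(\rho)$ be the ground state energy per unit volume of the homogeneous gas at density $\rho$. It is convex, and its Legendre transform $P(\lambda)$ is the pressure. For a probability measure on $\mathbb T$ put
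$$E(\rho)=\int[e(\rho)+V\rho]\,dx,\qquad\mathcal E=E-\min E,$$
with $E=+\infty$ if there is no density.

**(A3)** The functional $E$ has a unique minimizer $\rho_*$.

This is automatic if $u=0$, or if the level sets of $V$ have measure zero.

*The hydrodynamic action.* Define
$$I(\mu)=\inf\int_0^T\Big[\int\frac{|j_t|^2}{\rho_t}\,dx+2\mathcal E(\rho_t)\Big]dt.\tag{3}$$
The infimum is over $T>0$ and weakly continuous paths from $\rho_*$ to $\mu$ with $\partial_t\rho+\nabla\cdot j=0$. The integrand is convex and waiting at $\rho_*$ is free, so $I$ is convex.

*The perturbation.* Divide $L\mathbb T$ into $\lfloor L\rfloor^d$ equal cubic cells. As orbitals, take the normalized Fourier modes of each cell with index $|k|\le N^\kappa$ and either spin. Let $O$ run over the monomials $c^\dagger_ac_{a'}$ and $c_a^\dagger c_{a'}^\dagger c_{a''}c_{a'''}$ whose cells pairwise coincide or touch. Put
$$Q=\varepsilon\Big[\xi_0N_\uparrow+\sum_O\big(\xi_O(O+O^\dagger)+i\xi'_O(O-O^\dagger)\big)\Big],\tag{4}$$
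where the $\xi$'s are independent and uniform on $[-1,1]$. The strength $\varepsilon$ satisfies $\varepsilon\ge e^{-\ln^2N}$ and is smaller than every power of $N$. There are polynomially many terms, so $\|Q\|$ is also smaller than every power of $N$.

Let $\mathcal P$ be the law of the configuration in the Gibbs state of $H+Q$ at inverse temperature $\beta$. "Almost surely" refers to the sequence of perturbations, coupled in any way for different $N$.

**Theorem 1 (density).** *Assume (A1)–(A3). Fix $b\ge1$, let $L^2\le\beta\le N^b$, and let $\kappa$ be large enough, depending on $d,\gamma,b$. Almost surely, $\mu_Z$ satisfies under $\mathcal P$ a large deviation principle in the weak topology, with speed $NL=N^{1+1/d}$ and rate function $I$.*

*The upper bound holds for every value of the $\xi$'s, including $Q=0$, and also in every ground state. If $H$ has a simple ground state with gap at least $N^{3-b}$, the full statement holds for the ground state of $H+Q$.*

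*Number statistics.* Let $\Omega\subset\mathbb T$ be a domain with smooth nonempty boundary, and let $N_\Omega=N\mu_Z(\Omega)$. Set
$$\psi(k)=\inf\{I(\mu):\mu(\Omega)\le k\le\mu(\overline\Omega)\},\qquad\bar k=\rho_*(\Omega).\tag{5}$$

**Theorem 2.** *The function $\psi$ is finite, convex and continuous on $[0,1]$, and vanishes only at $\bar k$. In the setting of Theorem 1, almost surely,*
$$\max_{0\le m\le N}\Big|\frac{\ln\mathcal P(N_\Omega=m)}{N^{1+1/d}}+\psi(m/N)\Big|\longrightarrow0.$$

The case $m=0$ gives the probability of a hole of any smooth shape.

*Behavior near the minimum.* Let $\lambda_*(x)=\lambda_0-V(x)$ be the local chemical potential, so that $\rho_*\in\partial P(\lambda_*)$.

**Theorem 3.** *Assume (A1)–(A3). Suppose that $P$ is $C^2$ with $P''>0$ near the values of $\lambda_*$ on $\partial\Omega$. Suppose also that the total compressibility is finite: $\int[P(\lambda_*+s)-P(\lambda_*)-s\rho_*]\,dx=O(s^2)$ as $s\to0$. Then, as $\delta\to0$,*
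$$\psi(\bar k+\delta)\sim\frac{\pi\delta^2}{\Sigma\,\ln(1/|\delta|)},\qquad\Sigma=\int_{\partial\Omega}\frac{\rho_*}{c_s}\,dS,\tag{6}$$
*where $c_s=\sqrt{P'/P''}$ is the local speed of sound.*

For ideal spinless fermions on a line one has $\rho_*/c_s=1/\pi$ at each endpoint, and formula (6) turns into Eq. (1).

*The ideal gas.* Let $\omega_d$ be the volume of the unit ball, and $k_F$ the Fermi momentum at unit density.

**Theorem 4.** *Let $u=V=0$, let $N$ run over closed shells, and let $\kappa$ be large. For small $\alpha>0$, consider the event $\int\cos(2\pi x^1)\,d\mu_Z\ge\alpha$. As $N\to\infty$, the quantity $-(NL)^{-1}\ln\mathcal P$ for this event is asymptotically*

- *at least $\omega_dk_F\alpha^2/(2\pi\omega_{d-1})$ in the ground state of $H$;*
- *almost surely at most $k_F\alpha^2/(\pi\sqrt d)+o(\alpha^2)$ in the ground state of $H+Q$.*

*The second coefficient is strictly smaller for every $d\ge2$.*

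*Notation.* Put $p=2$ if $u\neq0$, and $p=1+2/d$ if $u=0$. Put $\hat H=H-E_0$ and $\eta=\ln^{-4}N$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le B\ln^CN$. A density is *regular* if $1/\rho$, $\rho$ and each derivative of $\rho$ are $\lesssim1$.

The Wasserstein distances are $W_1\le W_2$. The minimal kinetic term in (3) is the squared speed of the path in $W_2$ [18]. Along a $W_2$-geodesic on $\mathbb T$, the functional $\int\rho^p$ is convex [19]. With Lemma 1(a) below, this gives:

**(G)** Two densities with bounded $L^p$ norms are joined by a path whose duration and action are $O(W_2)$.

## III. The upper bound

### A. Energy estimates

The following lemma is proved in the Appendix.

**Lemma 1.** *(a) One has $c\rho^p-C\rho\le e(\rho)\le C(\rho+\rho^p)$ and $|e'(\rho)|\le C(1+\rho^{p-1})$. Moreover, $H+CN\ge c(-\Delta+\sum_Bn_B^p)$.*

*(b) For every Lipschitz function $\lambda$ on $\mathbb T$,*
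$$\frac HN\ge\int(\lambda+V)\,d\mu_Z-\int P(\lambda)\,dx-C(1+\|\lambda\|_\infty)^C(1+\mathrm{Lip}\,\lambda)L^{-1/2}.$$

*(c) For regular $\rho$ there is a normalized state $\zeta$, supported where $W_2(\mu_Z,\rho)\le CL^{-3/4}$, with $\langle\zeta,H\zeta\rangle\le N[E(\rho)+\tilde O(L^{-1/8})]$. It has a definite value of $N_\uparrow$, for which there are at least $L$ choices.*

By convex duality, $E(\mu)$ is the supremum of $\int(\lambda+V)d\mu-\int P(\lambda)$ over a countable family of smooth $\lambda$. Let $\mathcal E_m+\min E$ be the maximum of the first $m$ of these affine functions. Then $\mathcal E_m$ is continuous and increases to $\mathcal E$.

Take a smooth quadratic partition of unity in these $m$ variables, such that on each piece one of them is nearly maximal. The localization error is $O(1/NL^2)$. Part (b) therefore gives $H/N\ge\min E+\mathcal E_m(\mu_Z)-o(1)$. Next apply (c) to $\rho_*$, mollified at scale $\eta$ and mixed with a fraction $\eta$ of the uniform density. Since $\min\mathcal E_m\uparrow0$, we obtain
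$$\min E-o(1)\le E_0/N\le\min E+C\eta,\qquad\hat H\ge N[\mathcal E_m(\mu_Z)-o(1)].\tag{7}$$
In particular, $\mu_Z\to\rho_*$ in probability in any ground state of $H$.

### B. Decay of low-lying eigenfunctions

Fix $m$ and a small $\theta>0$, and let $\mathcal W=\{\mathcal E_m\le\theta\}$. Let $J(\mu)$ be the infimum of $\int(\frac12|\dot\mu_t|^2+\mathcal E_m^+(\mu_t))\,dt$ over paths from $\mathcal W$ to $\mu$. Then $J\le I/2$, and the local $W_2$-Lipschitz constant of $J$ is at most $(2\mathcal E_m^+)^{1/2}$.

Because $Q$ makes particles jump, we regularize $J$ to
$$J^r(\mu)=\min_\nu\big[J(\nu)+W_2(\mu,\nu)^2/2r\big].$$
A minimizer satisfies $W_2(\mu,\nu)\le r(2\mathcal E_m^+(\nu))^{1/2}$. Hence $J^r\to J$ uniformly, and for small $r$ the local Lipschitz constant of $J^r$ is at most $(2\mathcal E_m^++2\theta^3)^{1/2}$. Also, $J^r$ vanishes on $\mathcal W$ and is $(C/r)$-Lipschitz for $W_1$.

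Put $G(Z)=(1-\theta)NLJ^r(\mu_Z)$. A monomial of $Q$ changes $G$ by at most $C/r$, so Schur's test gives $\|e^GQe^{-G}\|\to0$. Let $\Phi$ be a normalized eigenfunction of $\hat H+Q$ with eigenvalue at most $\theta^2N/8$. Testing its equation against $e^{2G}\Phi$ gives
$$\langle e^G\Phi,(\hat H-\tfrac12|\nabla G|^2)e^G\Phi\rangle\le(\theta^2N/8+1)\|e^G\Phi\|^2.$$
We have $W_2(\mu_Z,\mu_{Z'})\le|Z-Z'|/(L\sqrt N)$. It follows that $N\mathcal E_m-\frac12|\nabla G|^2\ge\theta^2N/2$ outside $\mathcal W$, while $G=0$ on $\mathcal W$. By (7), $\|e^G\Phi\|$ is bounded uniformly in $N$.

Since $\mathrm{Tr}\,e^{-\hat H}\le N^{CN}$ and $\beta\|Q\|\to0$,
$$\tfrac12\le\mathrm{Tr}\,e^{-\beta(\hat H+Q)}\le N^{CN}.\tag{8}$$
For the same reason, the higher eigenfunctions have total Gibbs weight at most $e^{-\theta^2NL^2/9}$. Letting $r\to0$, we find for every closed set $\mathcal C$
$$\limsup(NL)^{-1}\ln\mathcal P(\mu_Z\in\mathcal C)\le-2(1-\theta)\inf_{\mathcal C}J.$$

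Now let $m\to\infty$, and suppose that $\inf_{\mathcal C}J$ stays bounded. Start nearly optimal paths at their last visit to $\mathcal W$. Their durations are then bounded, because $\mathcal E_m\ge\theta$ along them, and they are uniformly Hölder continuous.

A limit path starts in $\{\mathcal E\le\theta\}$ and ends in $\mathcal C$. By lower semicontinuity and monotone convergence, its action is at most $2\lim_m\inf_{\mathcal C}J$. By (A3) and (G), its starting point is reached from $\rho_*$ at a cost that vanishes with $\theta$. This proves the upper bound.

Taking $\mathcal C$ to be a point shows that $I$ is the supremum of the continuous functions $2J$. So $I$ is lower semicontinuous and vanishes only at $\rho_*$.

## IV. Propagation over a short distance

Let $k_t(X,Y)$ be the kernel of $e^{-t\hat H}$ on antisymmetric functions. In this section $\rho$ is regular, and we put
$$a=E(\rho)-E_0/N,\qquad D(Z)=LW_2(\mu_Z,\rho).$$
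We assume $a\ge\ln^{-C}N$. Note that $|\nabla D|\le N^{-1/2}$.

### A. Upper bounds in complex time

For $L^{-1/4}\le\theta\le1$, let $e_\theta(r)=\min_{s\ge0}[e(s)+(r-s)^2/2\theta]$ and $\lambda=e_\theta'(\rho)$. Then $\lambda\lesssim1$, $\mathrm{Lip}\,\lambda\lesssim1/\theta$, and $\lambda\rho-P(\lambda)\ge e(\rho)-\tilde O(\theta)$. Lemma 1(b) gives, for some $1\le\Lambda\lesssim1$,
$$\hat H\ge N\big[a-\Lambda\theta-\Lambda D/(\theta L)\big].\tag{9}$$

Let $t=x(1+i\tau)$ with $x>0$. For a real symmetric Lipschitz weight $G$, completing the square gives
$$\mathrm{Re}\,\big[(1+i\tau)\langle\phi,e^G\hat He^{-G}\phi\rangle\big]=\langle\phi',\hat H\phi'\rangle-\tfrac12(1+\tau^2)\|\phi\nabla G\|^2,$$
where $\phi'$ is $\phi$ times a phase. The right side of (9) is a multiplication operator, so it does not see this phase.

Fix $s\ge0$. Differentiate the norm of $e^{G_r}e^{-r(1+i\tau)\hat H}k_1(\cdot,Y)$ for $0\le r\le x$, with
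$$G_r=Ns_rD,\qquad s_r=s+\Lambda(x-r)/(\theta L).$$
The derivative of $G_r$ cancels the last term of (9). The first and last units of time are controlled by the Feynman–Kac formula, which bounds $|k_1|$ by $e^{CN}$ times the symmetrized heat kernel. The result is
$$\frac{\ln|k_{t+2}(X,Y)|}N\le-sD(X)-ax+\frac{s_0^2|t|^2}{2x}+\Lambda\theta x+s_0D(Y)+C(1+s_0^2).\tag{10}$$

Suppose that $D(Y)\lesssim L^{1/4}$, and take $\theta=L^{-1/4}$. For $s\lesssim1$, $3\le\mathrm{Re}\,t\lesssim L^{1/2}$ and $|\mathrm{Im}\,t|\le\mathrm{Re}\,t$, we get
$$N^{-1}\ln|k_t(X,Y)|\le-sD(X)-a\,\mathrm{Re}\,t+\frac{s^2|t|^2}{2\,\mathrm{Re}\,t}+\tilde O(L^{1/4}).\tag{11}$$

Alternatively take $s=0$ and $\theta=\min(1,a/4\Lambda)$. Choose $t_*=L/\ln^CN$ with $C$ so large that $s_0^2\le a/4$ for $x\le t_*$. Since $e^{-t\hat H}$ is a contraction, for all real $t\ge3$ we get
$$N^{-1}\ln|k_t(X,Y)|\le-\tfrac12a\min(t,t_*)+\tilde O(L^{1/4}).\tag{12}$$

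### B. The bound is attained

Let $f$ be a function on $\mathbb T$ with derivatives $\lesssim1$ and $\int\rho|\nabla f|^2=2a$. Let $L^{1/2}\lesssim T\lesssim L^{1/2}$, and put
$$\Gamma=NTL^{-1/20},\qquad g_h(X,Y)=\int_0^{t_*}k_t(X,Y)e^{-ht}\,dt.$$

**Lemma 2.** *There are configurations $X,Y$ with the following properties.*

*(i) They have the same value of $N_\uparrow$, for which there are at least $L$ choices, and*
$$W_2(\mu_Y,\rho)+W_2\big(\mu_X,(\mathrm{id}+\tfrac TL\nabla f)_\#\rho\big)\lesssim\tfrac TLL^{-1/16}.$$

*(ii) Let $\bar k_t$ be the supremum of $|k_t|$ within distance one of $(X,Y)$. Then $\int_0^\beta\bar k_t\,dt\le e^{-2NaT+2\Gamma}$, and $\bar k_t\le e^{-Nat_*/3}$ for $t\ge t_*$.*

*(iii) For all real $|h|\le\varepsilon N$ outside a set of measure $\varepsilon/N$, one has $|g_h(X,Y)|\ge e^{-2NaT-C\Gamma\ln^2N}$.*

*Proof of (i).* Take $\zeta$ from Lemma 1(c), and put $F=L\sum_if(x_i/L)$. The vector $\phi_t=e^Fe^{-t\hat H}e^{-F}\zeta$ solves $\dot\phi=-(S+A)\phi$, where
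$$S=\hat H-\tfrac12|\nabla F|^2,\qquad A=\nabla F\cdot\nabla+\tfrac12\Delta F.$$
Here $S$ is symmetric and $A$ is antisymmetric. Let $q=\langle S\rangle$, with expectations taken in $\phi_t/\|\phi_t\|$. Then
$$\frac d{dt}\ln\|\phi_t\|=-q,\qquad\dot q=-2\langle(S-q)^2\rangle-\langle[S,A]\rangle\le|\langle[S,A]\rangle|.$$
If $U$ denotes the total potential,
$$[S,A]=-\nabla\cdot(\nabla^2F)\nabla-\tfrac14\Delta^2F-\nabla F\cdot\nabla\big(U-\tfrac12|\nabla F|^2\big).$$

The Hessian of $F$ is $\tilde O(1/L)$. A pair of particles contributes $[\nabla f(x_i/L)-\nabla f(x_j/L)]\cdot\nabla u(x_i-x_j)$, which is also $\tilde O(1/L)$. This is where Galilean invariance enters. By Lemma 1(a),
$$\dot q\le\tilde O(1/L)(q^++N).$$
Since $q(0)\le\tilde O(NL^{-1/8})$, the same bound holds on $[0,T]$. The configuration space has volume $(2N)^N$. Hence there are $Y\in\operatorname{supp}\zeta$ and $X$ with
$$\ln|k_T(X,Y)|+F(X)-F(Y)\ge-\tilde O(NTL^{-1/8}).\tag{13}$$

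Take an optimal coupling of $\rho$ and $\mu_X$, which moves $x$ by $y/L$. Then $\mathbb E|y|^2=D(X)^2$. Equations (13) and (11), with $s=1+\|\nabla f\|_\infty$, show that $D(X)\lesssim T$. Therefore
$$F(X)-F(Y)=N\,\mathbb E[y\cdot\nabla f(x)]+\tilde O(NL^{1/4}).$$
Using (11) again with $s=D(X)/T$, and recalling that $\mathbb E|\nabla f|^2=2a$, we obtain
$$\mathbb E|y-T\nabla f(x)|^2\lesssim T^2L^{-1/8}.$$
This proves (i). It also gives $D(X)=T[\sqrt{2a}+\tilde O(L^{-1/16})]$ and $|k_T(X,Y)|\ge e^{-2NaT-\Gamma}$.

*Proof of (ii).* Put $\varphi(t)=e^{2NaT}k_t(X,Y)$. Optimizing $s$ in (11) gives
$$\ln|\varphi(t)|\le\Gamma-Na\,\mathrm{Re}\frac{(t-T)^2}t\tag{14}$$
for $T/2\le\mathrm{Re}\,t\le8T$ and $|\mathrm{Im}\,t|\le T/2$.

For all other real $t>0$ we have $|\varphi(t)|\le e^{-NaT/3}$. This follows from the heat kernel bound for $t\le3$, from (11) with $s=2D(X)/T$ for $3\le t\le T/2$, and from (12) for $t\ge8T$. These bounds and (12) are uniform within distance one of $(X,Y)$, which proves (ii).

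*Proof of (iii).* We must exclude cancellation in the time integral. Let
$$\Theta(h)=\int_{T/2}^{3T/2}\varphi(t)e^{-h(t-T)}dt,\qquad w=\sqrt{\Gamma T/(Na)}\ll T.$$
For $|h|\le\varepsilon N$, the bounds above give $g_h=e^{-2NaT-hT}[\Theta(h)+O(e^{-NaT/7})]$. By (14),
$$|\Theta(\Gamma z/w)|\le e^{C\Gamma(1+|z|^2)}\qquad(z\in\mathbb C).$$

Equation (14) also gives $|\varphi|\le e^{C\Gamma}$ on the rectangle $|\mathrm{Re}\,t-T|\le T/2$, $|\mathrm{Im}\,t|\le w$. Moving the contour to its upper or lower side gives, for real $\omega$,
$$|\Theta(i\omega)|\le e^{C\Gamma-w|\omega|}+e^{-NaT/7}/|\omega|.$$
On the other hand, $|\varphi(T)|\ge e^{-\Gamma}$. Cauchy's estimate for $\varphi'$ then gives $\int_{T/2}^{3T/2}|\varphi|^2\ge e^{-C\Gamma}$. By Plancherel's theorem, $|\Theta(\Gamma z_0/w)|\ge e^{-C\Gamma}$ for some $|z_0|\le C$.

We now use Cartan's estimate [20]. It says that if an entire function is at most $e^{\Gamma'}$ in modulus on $|z|\le12R$, and at least $e^{-\Gamma'}$ at one point of $|z|\le R$, then for $0<r<1/2$ its modulus is at least $r^{C\Gamma'}$ on $|z|\le R$, outside discs of total radius $rR$. Take $r=\varepsilon N^{-4}$. Since $\Gamma\ln^2N\ll NaT$, this proves (iii). ∎

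## V. The lower bound

**Proposition 3.** *Fix $S_0$. Consider a path from $\rho_*$ to a density $\rho$ with action $S$, and a configuration $Y$ with $W_1(\mu_Y,\rho)\le\eta$. All may depend on $N$, but suppose that $S$, $\mathcal E(\rho)$ and the duration are at most $S_0$. Then, with probability at least $1-N^{-5}$ over $Q$,*
$$\mathcal P(\text{the particles match the points of }Y\text{ within }1/N)\ge e^{-NL(S+o(1))},$$
*where $o(1)$ is uniform in these data.*

This completes the proof of Theorem 1. Indeed, a path of finite action that ends in an open set can be stopped in that set at a time when $\mathcal E$ is finite. Apply the proposition and the Borel–Cantelli lemma to countably many such paths, nearly optimal for the sets of a countable base.

If the gap of $H$ is at least $N^{3-b}$, take $\beta=N^b$. The Gibbs state of $H+Q$ is then within $e^{-N^2}$ of its ground state in trace norm, so all the probability estimates transfer to the ground state.

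### A. Cutting the path into segments

Let $\Psi_0$ be a normalized ground state of $H$ with a definite value $N_\uparrow=\nu_0$. By (7), Lemma 1(a) and Markov's inequality, there is a configuration $X_0$ with
$$|\Psi_0(X_0)|\ge N^{-CN},\qquad\sum_Bn_B^p\le CN,\qquad\mu_{X_0}\to\rho_*.$$
By (G), we can start the path from the cell histogram of $X_0$ at an extra cost $o(1)$.

Extend the path by constants at both ends, and mollify $(\rho,j)$ in space and time at scale $\eta$. By convexity, this costs $O(\eta)$.

To lift the path above the ground state energy, put $\eta'=\eta^{d+1}$ and replace $(\rho_t,j_t)$ by $((1-\eta')\rho_t+\eta'\varrho,\,(1-\eta')j_t)$. Here $\varrho\ge\frac12$ is a regular probability density with a narrow peak, chosen so that $\int(\eta'\varrho)^p=1/\ln N$.

Before this replacement we had $\rho_t\le C\eta^{-d}$. By Lemma 1(a) and the inequality $e(r+s)\ge e(r)+e(s)$, the replacement raises $E(\rho_t)$ by an amount between $c/\ln N$ and $C/\ln N$. The new path is regular in space and time and has action at most $S+o(1)$. Its endpoints have moved by $O(\eta)$ in $W_1$. By (7), it has $a\ge c/\ln N$ throughout.

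Divide its duration into $\lceil L^{1/2}\rceil$ steps of length $\Delta t$. At the start of each step, solve
$$-\nabla\cdot(\rho\nabla\tilde f)=\partial_t\rho,\qquad\text{and put}\qquad v^2=\int\rho|\nabla\tilde f|^2\le\int|j|^2/\rho.$$
Elliptic estimates depend polynomially on the coefficients, so the derivatives of $\tilde f$ are $\lesssim1$. The next density differs from $(\mathrm{id}+\Delta t\nabla\tilde f)_\#\rho$ by $\tilde O(\Delta t^2)$.

Discard the steps with $v\le\eta$; together they move the density by $O(\eta)$. Number the others $k=1,\dots,m$, and apply Lemma 2 to each with
$$f=\tilde f\sqrt{2a_k}/v_k,\qquad T_k=L\,\Delta t\,v_k/\sqrt{2a_k}.$$
This gives a segment from a configuration $Y_{k-1}$ to a configuration $X_k$, with $N_\uparrow=\nu_k$. We choose $\nu_0,\dots,\nu_m$ **all different**, and put $Y_m=Y$. Since $v\sqrt{2a}\le v^2/2+a$,
$$\sum_{k=1}^m2a_kT_k\le L\big(\tfrac12S+o(1)\big),\qquad\sum_{k=0}^mW_1(\mu_{X_k},\mu_{Y_k})\le C\eta.\tag{15}$$

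As $m<N$, there is an $h\in[0,\varepsilon]$ such that Lemma 2(iii) holds for segment $k$ at $h_k=h(\nu_k-\nu_0)$, for every $k$. Put $\hat H_h=\hat H+h(N_\uparrow-\nu_0)$. Then $\hat H_h\Psi_0=0$ and $\hat H_h\ge-o(1/\beta)$.

### B. Reduction to rank one

We first move each pair $(X_k,Y_{k-1})$ to a point where $g=g_{h_k}$ is nearly constant. Within distance one of the pair, maximize $|g|e^{-N^3\mathrm{dist}}$. Since $|g|\le1$ there and $|g|\ge e^{-N^2}$ at the center, the maximizer lies within $1/N$ of the center. Call the value of $g$ at the maximizer $g_k$.

Within distance $N^{-3}$ of the maximizer we have $|g|\le3|g_k|$. In each variable, $g$ solves $(\hat H+h_k)g=-e^{-h_kt_*}k_{t_*}$ there. Hence $|\Delta g|\le CN^2|g_k|$ by Lemma 2(ii).

At the center of an $n$-dimensional cube of half-side $r$, one has $|\partial_ig|\le(n/r)\sup|g|+(r/2)\sup|\Delta g|$ [21]. Take $r=N^{-4}$. It follows that $g=g_k(1+O(N^{-3}))$ when each particle moves by at most $N^{-10}$. The same argument applies to $\Psi_0$ near $X_0$, since $\|\Psi_0\|_\infty\le e^{CN}$.

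Below we use fewer than $N^3$ points of $L\mathbb T$, including those of all the $X_k$ and $Y_k$. Shifting each by at most $N^{-11}$, we may assume that they are $N^{-19}$ away from each other and from the cell boundaries.

Let $\chi\ge0$ be an $L^2$-normalized Gevrey cutoff function. It is supported in a cube of side $N^{-20}$, and equals its maximum on the concentric cube of side $N^{-20}-N^{-28}$. We may arrange that
$$|\hat\chi(k)|\le N^C\exp[-c(N^{-28}|k|)^{1/2}].$$
Let $\chi_z$ be this orbital placed at the position and spin $z$.

For a configuration $X$, let $\Phi_X$ be the Slater determinant of its orbitals $\chi_z$. Let $\Pi_X$ restrict to configurations with one particle of the prescribed spin in each concentric cube of side $N^{-20}+N^{-28}$. This set has volume $\upsilon\in[N^{-CN},1]$, and its normalized antisymmetric indicator is $\Phi_X+O(N^{-3})$. Therefore, with errors in norm,
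$$\begin{aligned}\Pi_{X_k}\int_0^{t_*}e^{-t\hat H_h}dt\;\Pi_{Y_{k-1}}&=\upsilon g_k\big(|\Phi_{X_k}\rangle\langle\Phi_{Y_{k-1}}|+O(N^{-3})\big),\\ \Pi_{X_0}\Psi_0&=\upsilon^{1/2}\Psi_0(X_0)\big(\Phi_{X_0}+O(N^{-3})\big).\end{aligned}\tag{16}$$

### C. Joining the segments

We now construct, for each $k$, a *transfer*: a sequence of local operators that turns $\Phi_{X_k}$ into $\Phi_{Y_k}$.

Match the positions of $X_k$ and $Y_k$ optimally for $W_1$, and call one particle the *clock*. It visits the others, following a tour of the cells. It accompanies each one to its destination, giving it the required spin, and returns to the tour. Finally it goes to its own destination.

All steps are shorter than $1/4$, and all intermediate points are new. Number the steps of all transfers consecutively by $j=1,\dots,M$. By (15),
$$M\le C\sum_{k=0}^mN\big[1+LW_1(\mu_{X_k},\mu_{Y_k})\big]\le C\eta NL.\tag{17}$$

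Put $K=N^{\kappa/2}$. After step $j$, the orbital of the clock is a bump $\chi_z$ multiplied by $e^{ijKx^1}$. Its energy is close to $\lambda_j=j^2K^2/2$. We omit this phase at the last step of each transfer $k<m$. We keep it at the very last step, and include it in $\Phi_{Y_m}$.

If step $j$ takes the clock from the orbital $\phi$ to $\phi'$, set
$$Q_j=c^\dagger(\phi')c(\phi)\qquad\text{or}\qquad Q_j=c^\dagger(\phi')c(\phi)\,c^\dagger(\chi_{z'})c(\chi_z),$$
according to whether it moves alone or accompanies a particle from $z$ to $z'$. These operators are contractions. Their ordered product over transfer $k$ sends $\Phi_{X_k}$ to $\pm\Phi_{Y_k}$.

For any bounded operator $R$, define
$$\mathcal A(R)=\langle\Phi_{Y_m},e^{-\beta(\hat H+R)/2}\Psi_0\rangle.$$
Let $\mathfrak a$ be the coefficient of $z_1\cdots z_M$ in $\mathcal A(hN_\uparrow+\sum_jz_jQ_j)$.

**Lemma 4.** *One has $|\mathfrak a|\ge\exp[-NL(S/2+o(1))]$.*

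*Proof.* Up to a factor $\pm1+o(1)$, Duhamel's formula expresses $\mathfrak a$ as
$$\sum_{\pi}\int_{s_0+\dots+s_M=\beta/2}\langle\Phi_{Y_m},e^{-s_M\hat H_h}Q_{\pi(M)}\cdots Q_{\pi(1)}e^{-s_0\hat H_h}\Psi_0\rangle\,ds,\tag{18}$$
with a sum over all orderings $\pi$. Call an error *negligible* if it is $O(e^{-N^3})$. The sum and the integral multiply errors by at most $M!\beta^M\le e^{N^2}$. The claimed bound exceeds $e^{-N^2}$, so negligible errors can be dropped.

*Step 1: momentum forces each transfer to be ordered and fast.* Expand the exponentials in Dyson series in the potential part of $\hat H_h$, whose norm is at most $CN^2$. The sum of the norms of all terms is at most $e^{CN^2\beta}$. Make three truncations:

- drop the terms of order above $K^{1/4}$;
- drop the Fourier modes of the potentials above $K^{1/4}$;
- drop the Fourier modes of each orbital farther than $K^{1/4}$ from its central momentum.

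By (A1) and the decay of $\hat\chi$, the errors are negligible when $\kappa$ is large. In the remaining terms, the potentials change the momentum of a particle by at most $K^{1/2}$ in total.

Apply this first to $\Psi_0=e^{-\hat H_h}\Psi_0$. A particle ending with momentum above $K/4$ had momentum above $K/8$ throughout, which costs a factor $e^{-cK^2}$. Up to a negligible vector, all momenta in $\Psi_0$ are therefore below $K/4$.

Within a transfer, $Q_{j+1}$ annihilates a particle with momentum near $jK$. Only $Q_j$ can supply one, so $Q_j$ must act first. That particle keeps its large energy until $Q_{j+1}$ acts. Terms in which the delay exceeds $1/K$ are thus bounded by $e^{-K/4+CN^2\beta}$, and are negligible. The same holds for the interval after $Q_M$.

The same expansion gives, whenever $Q_j$ creates a fast clock and $s\le1/K$,
$$\|e^{-s\hat H_h}Q_j\|\le e^{-\lambda_j(1-K^{-1/3})s}+\text{negligible}.\tag{19}$$

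*Step 2: position and spin force the order of the transfers.* Return to the untruncated operators. Each interval inside a transfer now lasts at most $1/K$. By the Feynman–Kac formula, displacements larger than $N^{-33}$ in such an interval are negligible in operator norm. After we remove them, diffusion during a group of overlapping transfers moves no particle by more than $N^{-31}$.

Transfer $k$ annihilates one particle at each of the $N$ points of $X_k$, and no $Q_j$ creates a particle near these points. These particles must therefore be present when the group begins. Two overlapping transfers would require $2N$ particles, so there is no overlap. By this argument and its adjoint, we may insert $\Pi_{X_k}$ before transfer $k$ and $\Pi_{Y_k}$ after it.

Between transfers $N_\uparrow$ is conserved, and its initial value is $\nu_0$. Transfer $k$ requires the value $\nu_k$ and, if $k<m$, produces $\nu_{k+1}$. These values are distinct, so the transfers occur in the order $0,1,\dots,m$.

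*Step 3: evaluation of a transfer.* Let $\Phi^j$ be the Slater determinant after a step $j$ that creates a fast clock. For large $\kappa$, direct differentiation gives
$$\|(\hat H_h-\lambda_j)\Phi^j\|\le\lambda_jK^{-1/2}.$$
By Duhamel's formula and (19), up to a negligible error,
$$\|e^{-s\hat H_h}\Phi^j-e^{-s\lambda_j}\Phi^j\|\le C\min\big(K^{-1/2},e^{-\lambda_js/2}\big).$$
Consequently
$$\lambda_j\int_0^{1/K}e^{-s\hat H_h}\Phi^j\,ds=\Phi^j+O(K^{-1/3}).$$

Let $\mathcal B_k$ be transfer $k$ integrated over its delays. Let $b_k$ be the product of the $\lambda_j^{-1}$ over its steps that create a fast clock. We have $MK^{-1/3}\le N^{-4}$. By (19), the integral of the norm of the transfer is at most $2b_k$. Telescoping then gives
$$\|\mathcal B_k\|\le2b_k,\qquad\mathcal B_k\Phi_{X_k}=\pm b_k\big(\Phi_{Y_k}+O(N^{-3})\big).\tag{20}$$

*Step 4: evaluation of the chain.* Since $\hat H_h\Psi_0=0$, the first time $s_0$ can absorb any unused time. If all $m$ intervals between transfers are at most $t_*$, their total is less than $\beta/4$, so they can be integrated independently. By (16) and (20), this part of (18) has modulus
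$$(1+o(1))\,\upsilon^{m+1/2}\,|\Psi_0(X_0)|\prod_{k=1}^m|g_k|\prod_{k=0}^mb_k.\tag{21}$$

By Lemma 2(ii) and (iii), the part where some interval exceeds $t_*$ is at most (21) multiplied by
$$\exp\big[-cNt_*/\ln N+\tilde O(NL^{19/20})\big]\longrightarrow0.$$
Finally, $\upsilon^{m+1/2}\prod_kb_k\ge N^{-C(mN+N+M)}=e^{-o(NL)}$. Lemma 2(iii) and (15) complete the proof. ∎

### D. From one coefficient to almost every perturbation

Each orbital in $Q_j$ lies inside one cell and is concentrated at momenta below $N^2K\ll N^\kappa$. Up to a negligible error, $Q_j$ is therefore a linear combination of the monomials in (4), with coefficients of modulus at most one.

Regard $\mathcal A(Q)$ as an entire function of the vector $\xi$, which has at most $N^C$ components. Apply Cauchy's estimate on the torus $|z_j|=\varepsilon/M$. Since $M\ln^2N=o(NL)$ by (17), Lemma 4 gives
$$\sup_{\xi\ \mathrm{complex},\ \|\xi\|_\infty\le1}|\mathcal A|\ge\tfrac12(\varepsilon/M)^M|\mathfrak a|\ge e^{-NL(S/2+o(1))}.\tag{22}$$

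On the other hand, $|\mathcal A|\le e^{\beta\|Q\|/2}\le2$ on a polydisc whose radius $R_N$ exceeds every power of $N$. Let $\mathcal A_n$ be the Taylor polynomial of degree $n=\lceil(S_0+1)NL/\ln R_N\rceil$. Then $n\ln N=o(NL)$, and on the unit polydisc
$$|\mathcal A-\mathcal A_n|\le4e^{-(S_0+1)NL}.$$

Expand $\mathcal A_n$ in products of normalized Legendre polynomials. There are at most $N^{Cn}$ products, each bounded by $C^n$ on the unit polydisc. Hence the $L^2$ norm $\|\mathcal A_n\|_2$, for the uniform law on the real cube, also satisfies the last bound in (22).

The Carbery–Wright inequality [22] states that a real or complex polynomial of degree at most $n$, under the uniform law on a convex body, satisfies
$$\mathrm{Prob}\big(|\mathcal A_n|\le t\|\mathcal A_n\|_2\big)\le Cn\,t^{1/n},$$
with $C$ independent of the dimension. Take $t=N^{-10n}$. With probability at least $1-N^{-5}$, we obtain $|\mathcal A(Q)|\ge e^{-NL(S/2+o(1))}$.

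For real $\xi$ the operator $Q$ is self-adjoint, so
$$\mathrm{Tr}\big(\Pi_{Y_m}e^{-\beta(\hat H+Q)}\big)\ge\|e^{-\beta(\hat H+Q)/2}\Phi_{Y_m}\|^2\ge|\mathcal A(Q)|^2.$$
Dividing by the partition function (8) proves Proposition 3. ∎

## VI. Number statistics

### A. The rate function $\psi(k)$

We prove Theorem 2. The constraint in (5) is closed and convex in $(k,\mu)$, so $\psi$ is lower semicontinuous and convex. It is finite by (G), hence continuous on $[0,1]$. It vanishes only at $\bar k$, because $I$ vanishes only at $\rho_*$.

The upper bound follows from Theorem 1, applied to the closed sets $\{\mu(\Omega)\le k+\theta,\ \mu(\overline\Omega)\ge k-\theta\}$ for $k$ in a finite grid.

For the lower bound we must allow for mass on $\partial\Omega$. Take a nearly optimal path for $\psi(k)$, of duration $T$. Let $\Xi_s$ be the flow of a smooth vector field that points into $\Omega$ along its boundary. Push $\rho_t$ forward by $\Xi_{\pm\theta t/T}$. By Lemma 1(a), the action increases by an amount that vanishes with $\theta$.

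Convolve the two resulting paths with a much narrower mollifier, and reconnect their starting points to $\rho_*$ by (G). Their endpoints are smooth densities with $\rho^-(\Omega)\le k\le\rho^+(\Omega)$. A convex combination has mass exactly $k$ in $\Omega$, and action at most $\psi(k)+o_\theta(1)$.

Do this on a finite grid containing $0$ and $1$, and interpolate linearly between the paths. Every value $m/N$ is then attained by a nearly optimal path, with a common $S_0$. Choose $Y$ approximating its endpoint, with exactly $m$ points in $L\Omega$ and none within $2/N$ of the boundary. Proposition 3, a union bound over $m$, and the Borel–Cantelli lemma finish the proof. ∎

### B. The logarithmic singularity

We prove Theorem 3. Exchanging $\Omega$ with its complement, we may assume $\delta>0$. Put $\ell=\ln(1/\delta)$, and note that
$$\mathcal E(\rho)=\int[e(\rho)-\lambda_*\rho+P(\lambda_*)]\,dx.$$
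Let $t\ge0$ denote the time remaining before the end of a path. Near $\partial\Omega$, let $y$ be the signed distance to the boundary, positive inside. Write $y+ic_st=re^{i\vartheta}$, with $c_s$ evaluated at the nearest boundary point.

We work in a small collar $r\le r_0$, and replace continuous coefficients on $\partial\Omega$ by smooth approximations. The resulting relative errors vanish when, after $\delta\to0$, we shrink $r_0$ and refine the approximations.

*Upper bound.* Let $\omega(r)=\ln(r_0/r)/\ln(r_0/\delta)$, truncated to $[0,1]$. Put $h=\delta\,\omega(r)\rho_*/(c_s\Sigma)$, with the coefficients taken on the boundary. Consider the path
$$\rho=\rho_*-\nabla\cdot(h\nabla y),\qquad j=-\partial_th\,\nabla y.$$
It moves a mass $\delta$ into $\Omega$, and $\|\rho-\rho_*\|_\infty=O(1/\ell)$.

Near the relevant densities we have $e''=c_s^2/\rho_*$. Curvature terms are of lower order, since $\iint\omega^2=O(\ell^{-2})$. The action is therefore asymptotic to
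$$\int_{\partial\Omega}dS\iint\frac{(\partial_th)^2+c_s^2(\partial_yh)^2}{\rho_*}\,dy\,dt\sim\int_{\partial\Omega}\frac{c_s}{\rho_*}\Big(\frac{\delta\rho_*}{c_s\Sigma}\Big)^2\frac\pi\ell\,dS=\frac{\pi\delta^2}{\Sigma\ell}.$$

*Lower bound.* Let $\phi(t,x)$ be Lipschitz and vanish for large $t$. Use the continuity equation, the bound $j\cdot\nabla\phi\le|j|^2/2\rho+\rho|\nabla\phi|^2/2$, and Legendre duality. For any path of action $S$ ending at $\mu$, they give
$$\int\phi(0,\cdot)\,d(\mu-\rho_*)\le\frac S2+\iint\Big[P\big(\lambda_*-\partial_t\phi+\tfrac12|\nabla\phi|^2\big)-P(\lambda_*)+\rho_*\partial_t\phi\Big].\tag{23}$$

Put $\alpha=\pi\delta/(\Sigma\ell)$ and $r_1=\delta/\sqrt\ell$. Take $\phi=\alpha(1-\vartheta/\pi)$ for $r_1\le r\le r_0$. Extend it with values in $[0,\alpha]$, with Lipschitz constant $O(\alpha/r_1)$ for $r\le r_1$ and $O(\alpha)$ outside the collar. Arrange that $\phi(0,\cdot)$ equals $\alpha$ on $\overline\Omega$ and vanishes at distance more than $r_1$ from $\Omega$.

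If $\mu(\overline\Omega)\ge\bar k+\delta$, the left side of (23) is at least $\alpha(\delta-Cr_1)$. The core $r\le r_1$ contributes $O(\alpha^2)$ to the double integral. So does the outside of the collar, by convexity of $P$ and finite compressibility. Since $\alpha/r_1\to0$, we may expand $P$ in the remaining region. Its contribution is asymptotic to
$$\frac12\int_{\partial\Omega}dS\iint\rho_*\Big[(\partial_y\phi)^2+\frac{(\partial_t\phi)^2}{c_s^2}\Big]dy\,dt\sim\frac{\Sigma\alpha^2\ell}{2\pi}=\frac{\alpha\delta}2.$$
Thus $S\ge(1-o(1))\alpha\delta$, which proves (6). ∎

### C. Comparison with the ideal gas

We prove Theorem 4. The filled Fermi sea splits into independent channels, labelled by spin and transverse momentum. In each channel the occupied longitudinal momenta are consecutive.

The expectation of $\exp[sL\sum_i\cos(2\pi x_i^1/L)]$ is therefore a product of Toeplitz determinants with symbol $e^{sL\cos\vartheta}$. For a smooth real $g$ of mean zero, the Toeplitz determinants of $e^g$ increase to $\exp\sum_{k\ge1}k|\hat g_k|^2$ [23]. Each factor is thus at most $e^{s^2L^2/4}$.

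There are asymptotically $2\omega_{d-1}(k_FL/2\pi)^{d-1}$ channels, and $2\omega_d(k_F/2\pi)^d=1$. The expectation is consequently at most
$$\exp\Big[NL\Big(\frac{\pi\omega_{d-1}s^2}{2\omega_dk_F}+o(1)\Big)\Big].$$
Chebyshev's inequality, optimized in $s$, gives the first bound.

For a closed shell the gap is at least $2\pi^2/L^2$, so Theorem 1 applies to the ground state of $H+Q$. Here $c_s=k_F/\sqrt d$. Consider, for $t\le0$, the sound wave
$$\rho=1+2\alpha e^{2\pi c_st}\cos2\pi x^1,\qquad j^1=-2\alpha c_se^{2\pi c_st}\sin2\pi x^1.$$
Its action is $c_s\alpha^2/\pi+o(\alpha^2)$, and by (G) it can be cut off at a finite time. This gives the second bound.

Finally, $2\omega_{d-1}/(d\omega_d)$ is the mean of $|x^1|$ over the unit sphere. For $d\ge2$ it is strictly less than the root mean square $1/\sqrt d$. This is the claimed inequality between the two coefficients. ∎

## VII. Conclusions

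Under assumptions (A1)–(A3), Euler hydrodynamics in imaginary time bounds the probability of every macroscopic density fluctuation of a very cold Fermi gas. An almost arbitrary perturbation of the form (4) makes the bound exact. The number statistics then has speed $N^{1+1/d}$ and depends on the interaction only through the equation of state. Under the hypotheses of Theorem 3, the logarithmic singularity found in [2] persists, with a coefficient fixed by the integral of $\rho_*/c_s$ over the boundary.

Theorem 4 shows that, in $d\ge2$, the far tails of the ideal gas are unstable under perturbations that change no bounded observable at any polynomial order. For the same reason, the rate function should not be used to infer the number variance, and we make no claim about that variance.

Three questions remain open here. We have not shown that a fixed nonzero interaction suffices with $Q=0$. Our lower bound at exactly zero temperature needs a polynomial gap. Finally, the proof uses spin to order the transfers, so it does not cover spinless fermions.

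## Appendix: Proof of Lemma 1

Let $H_0$ be the Hamiltonian without $V$. It satisfies $H_0+CN\ge c(-\Delta+\sum_Bn_B^p)$. This follows from superstability if $u\ne0$, and from Neumann bracketing and the Pauli principle if $u=0$.

Let $E_\ell(m)$ be the lowest eigenvalue of $H_0$ for $m$ particles in a Dirichlet cube of side $\ell\ge1$. Use the inequality just stated for a lower bound, and a trial state with one particle per small subcube for an upper bound. With $\rho=m/\ell^d$, we get
$$c\rho^p-C\rho\le E_\ell(m)/\ell^d\le C(\rho+\rho^p).\tag{24}$$
Put $P_\ell(\lambda)=\ell^{-d}\max_m[\lambda m-E_\ell(m)]$. By (24), $P_\ell$ and its slopes are at most $C(1+|\lambda|)^C$.

*Localization.* We use the sliding method [24]. On a grid of spacing $\ell$, take a partition $\sum_z\theta_z^2=1$ with bounded gradients. Each $\theta_z$ is supported in a cube of side $\ell+1$ and equals one on the concentric cube of side $\ell-1$.

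Decompose a wave function $\Phi$ into the pieces $\prod_i\theta_{z_i}(x_i)\Phi$, and delete the interactions between particles with different labels $z_i$. Each piece is antisymmetric among particles with the same label. After averaging over translations of the grid, the kinetic and interaction errors are at most $C\ell^{-1}\langle\Phi,(H_0+CN)\Phi\rangle$.

The particles with label $z$ contribute at least $-(\ell+1)^dP_{\ell+1}(\max\lambda)$ to $H_0-\sum_i\lambda(x_i/L)$, where the maximum is over their cube. The errors are absorbed by multiplying $\lambda$ by $1+C/\ell$ and shifting it by $C/\ell$.

Apply this with constant $\lambda$ inside a much larger Dirichlet cube. It bounds the pressure of the large cube from above. Packing that cube with smaller ones, separated by the range of $u$, bounds it from below. Hence $P_\ell$ has a limit $P$, and
$$|P_\ell(\lambda)-P(\lambda)|\le C(1+|\lambda|)^C/\ell.\tag{25}$$
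Let $e$ be the Legendre transform of $P$. Part (a) follows from (24) and convexity. Localization on the torus with $\ell\simeq L^{1/2}$, together with (25), gives part (b).

*Trial states.* Cut the torus into blocks of side about $L^{1/4}$. Round the masses that $N\rho$ gives them to integers, by rounding partial sums along a chain of adjacent blocks. Every configuration with these occupation numbers is within $CL^{-3/4}$ of $\rho$ in $W_2$.

Fill each block with Dirichlet cubes of side $\ell\simeq L^{1/8}$, separated by the range of $u$. Reserve one cube for a single particle of arbitrary spin. Let $\bar m$ be the mean occupation needed in the other cubes.

The lower convex envelope of $E_\ell$ at $\bar m$ interpolates between two integers $m_1\le\bar m\le m_2$. By (24), its slope is $\lesssim1$ and $m_2\lesssim\ell^d$. By (25), its value is at most $\ell^d[e(\bar m/\ell^d)+\tilde O(1/\ell)]$.

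Give each of the other cubes $m_1$ or $m_2$ particles, except for one that takes an intermediate number to fix the total. Put each cube in a ground state with definite $N_\uparrow$, and antisymmetrize. The corridors and the exceptional cubes cost $\tilde O(L^{-1/8})$ per unit volume. Jensen's inequality in each block now gives the energy bound in (c).

The spins of the reserved particles provide at least $cL^{3d/4}\ge L$ values of $N_\uparrow$. The same construction, at constant density, identifies $e$ with the usual thermodynamic limit. ∎
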